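# I Know When You Did It: Memory–Accuracy Trade-offs for Attack Localization

Claude

*Autonomous unpublished manuscript*

A network monitor that notices an attack should also report when it began and when it ended. We determine, up to polylogarithmic factors, how accurately a one-pass algorithm with $s$ bits can do so. In our model, packets are drawn independently from unknown distributions over $N$ flows, and each change of distribution moves the entropy by at least a constant. Every phase lasts at least $N\log^7N$ packets, and the stream has polynomial length. For $\log^{10}N\le s\le N$, the optimal worst-case error is (*i*) $\tilde\Theta(N/s)$ packets when the entropy rises, (*ii*) $\tilde\Theta(1+N/s^{3/2})$ when it drops, and (*iii*) $\tilde\Theta(1+N/s^2)$ when it rises and the original traffic later returns. Rises and drops are time reversals of each other, so the gap between them is caused entirely by the memory limit.

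**Keywords:** attack localization; entropy; change points; sketches; space lower bounds

## 1 INTRODUCTION

A flood from many sources raises the entropy of the source addresses, and the entropy falls when the flood stops. Ivkin et al. [12] argue that monitors should pinpoint both moments, so that analysts can go straight to the relevant part of a log. They locate the beginning of a simulated flood by drilling down with interval queries, and they observe that the accuracy improves with memory. Their localization procedure comes with no error bound.

This observation suggests two questions. What is the best possible trade-off between memory and localization error? Is it the same for the beginning of an attack as for its end?

For an algorithm that stores the stream, the two tasks are equivalent, since reading the stream backwards turns one into the other. We show that a memory limit separates them by a polynomial factor. Table 1 gives the bounds, which hold for independent packets, a constant entropy gap and sufficiently long phases (Section 2.1).

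**Table 1.** Optimal worst-case localization over $N$ flows.

| Event | Error with $s$ bits | Bits for polylogarithmic error |
|---|---|---|
| Entropy rises | $\tilde\Theta(N/s)$ | $\tilde\Theta(N)$ |
| Entropy drops | $\tilde\Theta(1+N/s^{3/2})$ | $\tilde\Theta(N^{2/3})$ |
| Entropy rises, then the original traffic returns | $\tilde\Theta(1+N/s^2)$ | $\tilde\Theta(N^{1/2})$ |

The asymmetry has a simple source. Packets from two distributions can be told apart, on average, by their log-probability under the distribution of *lower* entropy. After a drop, that distribution is still arriving. A monitor can therefore save a few packets from around the change and classify them later. After a rise, that distribution is gone, and the monitor knows only what it recorded in advance.

Our contributions are as follows:

- We give algorithms that attain the three bounds of Table 1. The best earlier guarantee that we know for a rise or a drop is $\tilde O(N/\sqrt s+N^{2/3})$, which follows from streaming distribution testers [7, 8].
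- We prove matching lower bounds, up to polylogarithmic factors, for all one-pass algorithms. This includes any algorithm built on interval queries.
- We prove a *hindsight lemma*, which limits how well an algorithm can date a change that it did not notice at the time. The lemma holds even if both distributions are revealed afterwards.

**Paper Roadmap:** Section 2 defines the problem, states the main theorem and reviews earlier work. Section 3 treats a single change, starting with the lower bounds. Section 4 treats a complete attack, and Section 5 discusses limitations.

## 2 BACKGROUND

### 2.1 Models and problem statement

**Streaming Model:** An $s$-bit algorithm reads packets $x_1,\dots,x_n\in[N]$ once, keeps $s$ bits between packets, and answers at the end. In the lower bounds, its transitions may also depend on the time and on a free random string. Our algorithms store their clocks and seeds.

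**Conventions:** We write $\ell=\log_2N$ and $n_0=N\ell^7$, and omit immaterial rounding. We fix a constant $\gamma>0$ and assume that $N$ is sufficiently large and $4n_0\le n\le N^{O(1)}$. Constants may depend on $\gamma$, and $\tilde O,\tilde\Theta$ hide powers of $\ell$. Entropy $H$ and mutual information $I$ are in nats. Distance between laws means total variation distance. "W.h.p." means with probability $1-N^{-\omega(1)}$, so union bounds over polynomially many events are implicit.

**Traffic Model:** Packets are independent. The stream consists of phases of at least $n_0$ packets, each with a fixed unknown distribution.

- A *change* has distribution $P$ up to time $\tau$ and $Q$ afterwards. It is a *rise* if $H(Q)\ge H(P)+\gamma$ and a *drop* if $H(Q)\le H(P)-\gamma$.
- An *episode* has distribution $P$ up to $\tau_1$, then $Q$ up to $\tau_2$, and then $P$ again, with $H(Q)\ge H(P)+\gamma$.

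**Definition 2.1 (localization error).** An algorithm has error $\Delta\ge1$ on a class of instances if, on each of them, with probability at least $2/3$ it reports every change point to within less than $\Delta$ packets.

**Theorem 2.2.** *In this model, for $\ell^{10}\le s\le N$, the least error of an $s$-bit algorithm is $\tilde\Theta(N/s)$ on rises, $\tilde\Theta(1+N/s^{3/2})$ on drops, and $\tilde\Theta(1+N/s^2)$ on episodes.*

The lower bounds are Theorems 3.2, 3.5 and 4.1. The upper bounds are Theorems 3.6, 3.8 and 4.2, applied with $m=\Theta(s/\ell^5)$.

### 2.2 Change points and distribution testing

Change-point estimation is a classical subject [11], and localization after an alarm remains an active one [14]. This literature mainly concerns statistical limits rather than memory.

The closest space bounds are for distribution testing. Diakonikolas et al. [8] show that testing uniformity with $s$ bits takes $\Omega(N/s)$ samples. For testing whether two unknown distributions are equal or at constant distance, their algorithm and its refinement by Canonne and Yang [7] use $\tilde O(N/\sqrt s+N^{2/3})$ samples. Andoni et al. [5] prove a corresponding two-party lower bound. Running such a tester on successive blocks locates a change to within the block length. Lower bounds for testing do not automatically apply to localization, because later traffic can help to interpret earlier packets.

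### 2.3 Two tools

Put $g=\min(1,\gamma^2)/10$ and $\theta=g/N$, and define

$$\phi(u)=\ln(1+u/\theta),\qquad G(P,Q)=\sum_i(P_i-Q_i)\,\phi(P_i).$$

On $[0,1]$ we have $0\le\phi\le O(\ell)$. If a packet $x$ receives the score $\phi(P_x)$, then $G(P,Q)$ is its mean score under $P$ minus its mean score under $Q$.

**Lemma 2.3.** *For all distributions $P,Q$ on $[N]$,*

$$G(P,Q)\ge H(Q)-H(P)-g,\qquad G(P,Q)+G(Q,P)\ge\tfrac13\|P-Q\|_1^2.$$

*In particular, $G(P,Q)\ge g$ for a rise and $G(Q,P)\ge g$ for a drop.*

*Proof.* We have $\sum_iP_i\ln(P_i+\theta)\ge-H(P)$. Jensen's inequality gives $\sum_iQ_i\ln(P_i+\theta)\le-H(Q)+\ln(1+g)$. Subtracting proves the first claim.

Since $|\phi(u)-\phi(v)|\ge|u-v|/(u+v+\theta)$, the sum in the second claim is at least $\sum_i(P_i-Q_i)^2/(P_i+Q_i+\theta)$. The denominators add up to at most 3, and Cauchy–Schwarz finishes the proof. □

The second tool is a standard tensorized strong data processing inequality (see [3, 10]).

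**Lemma 2.4.** *Let $(X_i,Y_i)$ be independent finite-valued pairs such that $\chi^2(\mathrm{Law}(Y_i\mid X_i=x)\,\|\,\mathrm{Law}(Y_i))\le\rho$ for all $i,x$. Let $Z$ have $s$ bits and be independent of $Y$ given $X$. Then $I(Z;Y)\le2\rho s$, and the law of $(Z,Y)$ is within $\sqrt{\rho s}$ of the product of its marginals.*

*Proof.* Let $\mu$ be the law of $X_i$, and let $\mathsf W$ be the channel from $X_i$ to $Y_i$. For any law $\nu$, the triangle inequality in $L^2(1/\mu\mathsf W)$ and Pinsker's inequality give

$$\mathrm{KL}(\nu\mathsf W\|\mu\mathsf W)\le\chi^2(\nu\mathsf W\|\mu\mathsf W)\le\rho\|\nu-\mu\|_1^2\le2\rho\,\mathrm{KL}(\nu\|\mu).$$

Apply this to the law of $X_i$ given $(Z,Y_{<i})$:

$$I(Z;Y)=\sum_iI(Z,Y_{<i};Y_i)\le2\rho\sum_iI(Z,Y_{<i};X_i)\le2\rho\sum_iI(Z,X_{<i};X_i)=2\rho I(Z;X).$$

Finally, $I(Z;X)\le s$, and Pinsker's inequality gives the last claim. □

## 3 LOCALIZATION ALGORITHMS

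We first prove the lower bounds for a single change. We then give an algorithm for rises, a coarse alarm for general changes, and an improvement of that alarm for drops.

### 3.1 Lower bound for rises

Our hard instances generate each packet from a *row* of $N$ independent bits, where bit $i$ equals 1 with *rate* $p_i$. The packet is $i$ if bit $i$ is the only 1, and is a filler symbol otherwise. The filler enlarges the dictionary by one, which does not affect the bounds. The packet distribution $\Gamma_p$ satisfies

$$\Gamma_p(i)=\frac{p_i}{1-p_i}\,\Pi_p,\qquad \Pi_p=\prod_j(1-p_j).$$

Let $A=\exp(65\max(1,\gamma))$. The *multipliers* $a_1,\dots,a_N$ are independent, and each equals $A$ with probability $1/A$ and 0 otherwise. Thus $\mathbb E a_i=1$.

**Lemma 3.1.** *Let $S\subseteq[N]$ have size $(1-o(1))N$, and suppose that $|\sum_{i\in S}(a_i-1)|\le N^{2/3}$. Let $p_i=1/N$ and $q_i=a_i/N$ on $S$. Outside $S$, let $p_i=q_i\le1/2$, with total at most 2. Then $H(\Gamma_p)-H(\Gamma_q)\ge\gamma$.*

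*Proof.* We have $\Pi_q/\Pi_p=1+O(N^{-1/3})$ and $\Gamma_q(S)=\Gamma_p(S)+O(N^{-1/3})$. After merging $S$ into one symbol, the two laws are therefore within $O(N^{-1/3})$, and their entropies differ by $o(1)$.

Conditioned on $S$, the laws are uniform on $|S|$ and on $(1+o(1))|S|/A$ flows, respectively. By the chain rule, the entropy difference is $\Gamma_p(S)\ln A+o(1)$. Since $\Pi_p\ge4^{-3}$, we have $\Gamma_p(S)\ge1/64-o(1)$. □

The next proof adapts the information argument of [8].

**Theorem 3.2.** *For $1\le s\le N$, every $s$-bit algorithm has error $\Omega(N/s)$ on rises.*

*Proof.* Use rates $a_i/N$ before the change and $1/N$ after it. By Chebyshev's inequality and Lemma 3.1, this is a rise with probability $1-o(1)$. Suppose that $\Delta\le N/(64A^2s)$, and choose $\tau$ uniformly from $\{n_0,\,n_0+2\Delta\}$. Fix the algorithm's random string.

Consider a row $Y$ between the two candidates, and let $Z$ be the state just before it. Under the earlier candidate, $Y$ is independent of $Z$. Under the later candidate, $Y$ has the same marginal law. Lemma 2.4, with $X_i=a_i$ and $\rho=2A^2/N$, then gives $I(Z;Y)\le4A^2s/N$.

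By the chain rule and data processing, each such row increases the KL divergence of the state under the later candidate from the state under the earlier one by at most $I(Z;Y)$. The total is at most $1/8$. All subsequent rows are independent of the past, so the two laws of the output are within $1/4$.

No output is correct for both candidates. The success probability is thus at most $5/8$, whereas a correct algorithm achieves $2/3-o(1)$. □

### 3.2 A limit on hindsight

The last proof used the fact that later traffic reveals nothing about the multipliers. This fails for drops and episodes, so we need a bound that allows all hidden parameters to be revealed.

Fix a time $t_0$ and a power of two $T\le N$. The change point of interest will lie in $[t_0,t_0+T/2]$. A random parameter $\Theta$ determines the old rates, the new rates, and the laws of all packets outside $(t_0,t_0+T/2]$.

Fix a deterministic algorithm, and let $Z_0$ be its state at time $t_0$. Let $V$ be a $T\times N$ binary matrix, and let $Z$ be the state reached from $Z_0$ by reading the *first half* of its rows. The other rows are never read.

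A *pattern* is a set $c\subseteq[T]$. The *real law* $\mathcal R_c$ of $(\Theta,Z_0,V)$ is defined as follows. Given $\Theta$, the entries of $V$ are independent of each other and of $Z_0$. They use the new rates in the rows of $c$ and the old rates elsewhere.

A family of laws $\mathcal I_c$ of $(\Theta,Z_0,V)$ is a *disguise* if, for every $c$:

- **(D1)** Permuting the rows of $V$ by any permutation $\varpi$ turns $\mathcal I_c$ into $\mathcal I_{\varpi(c)}$.
- **(D2)** The laws of $(Z_0,V)$ under $\mathcal I_c$ and $\mathcal I_\emptyset$ are within $0.01$.
- **(D3)** The laws of $(\Theta,Z)$ under $\mathcal I_c$ and $\mathcal R_c$ are within $0.01$.

**Lemma 3.3 (hindsight lemma).** *Suppose that $\Theta$ gives a valid instance with probability $1-o(1)$ and that every deterministic $s$-bit algorithm has a disguise. Then every randomized $s$-bit algorithm has error at least $T/(1600s)$.*

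The unread rows serve as a ghost sample, an idea that we borrow from learning theory (compare [15]).

*Proof.* Let $K$ be the power of two in $[200s,400s)$. If $T<2K$, the claim follows from $\Delta\ge1$. Otherwise cut $V$ into blocks $B_1,\dots,B_K,B'_1,\dots,B'_K$ of $b=T/(2K)$ rows each, so that the primed blocks are unread. Fix the algorithm's random string. Let $W$ be the multiset of all $2K$ blocks, and put

$$C_j=\big(Z_0,\;W,\;(B_i,B_i')_{i>j}\big).$$

Under $\mathcal I_\emptyset$, the chain rule gives

$$\sum_{j=1}^K I(Z;B_j,B_j'\mid C_j)\le s.\tag{1}$$

Let $\kappa_j(C_j,x,y)$ be the law of $Z$ obtained by setting $(B_j,B'_j)=(x,y)$ and placing the remaining $2(j-1)$ members of $W$ uniformly at random in the blocks of index below $j$. Suppose that $c$ avoids those blocks. By (D1), $\kappa_j(C_j,B_j,B'_j)$ is then the conditional law of $Z$ given $(\Theta,C_j,B_j,B'_j)$ under $\mathcal I_c$. The kernel $\kappa_j$ depends on neither $\Theta$ nor $c$.

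Let $\delta_j$ be the distance between $\kappa_j(C_j,B_j,B_j')$ and $\kappa_j(C_j,B_j',B_j)$. It is a $[0,1]$-valued function of $(Z_0,V)$. Under $\mathcal I_\emptyset$, swapping $B_j$ and $B_j'$ preserves the law and fixes $C_j$. Comparing each of the two kernels with $\mathrm{Law}(Z\mid C_j)$ and applying Pinsker's inequality, we get

$$\mathbb E_{\mathcal I_\emptyset}\delta_j\le\sqrt{2I(Z;B_j,B'_j\mid C_j)}.$$

By (1), the average of the right side over $j$ is at most $\sqrt{2s/K}\le0.1$.

Let the pattern $c_j$ consist of all blocks of index above $j$, together with $B'_j$. Let $c'_j$ contain $B_j$ in place of $B'_j$. Swapping these two blocks turns $\mathcal I_{c_j}$ into $\mathcal I_{c'_j}$ and fixes $(\Theta,C_j)$. The two laws of $(\Theta,Z)$ are therefore within

$$\mathbb E_{\mathcal I_{c_j}}\delta_j\le\mathbb E_{\mathcal I_\emptyset}\delta_j+0.01,$$

where the inequality is (D2). By (D3), the laws of $(\Theta,Z)$ under $\mathcal R_{c_j}$ and $\mathcal R_{c'_j}$ are within $0.13$ on average over $j$.

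These two real laws describe changes at $t_0+jb$ and $t_0+(j-1)b$. In both cases, the output is the same randomized function of $(\Theta,Z)$. Choose $j$ uniformly, and then choose one of its two candidates uniformly. If $\Delta\le b/2$, no output is correct for both, so the success probability is at most $0.565$. This holds for every random string, which contradicts correctness. Hence $\Delta>b/2>T/(1600s)$. □

To verify (D3), we use a dyadic hybrid argument modeled on Dinur's streaming switching lemma [9].

**Lemma 3.4.** *Let $V$ be a random binary matrix with $T$ rows, independent columns, and entries of mean at most $p$. Suppose that the restrictions $x,y$ of any column to any two disjoint sets of rows satisfy*

$$\big|\Pr[x,y]-\Pr[x]\Pr[y]\big|\le\epsilon\Pr[x]\Pr[y].$$

*Let $V^*$ have independent entries with the same means. The laws of the final state of a deterministic $s$-bit algorithm reading the rows of $V$ and of $V^*$ are within $\epsilon\sqrt{2spT}\log_2T$.*

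*Proof.* To form $V^{(j)}$, cut the rows into $2^j$ equal intervals and draw the submatrices independently, each with its law under $V$. Then $V^{(0)}=V$ and $V^{(\log_2T)}=V^*$ in law.

Fix an interval at level $j$ and a starting state. Let $x,y$ be the two halves of one column in this interval, and let $d$ be their length. For fixed $x$, the ratio $r(y)=\Pr[y\mid x]/\Pr[y]$ lies in $[1-\epsilon,1+\epsilon]$. (Set $r(0)=1$ if the all-zero half has probability zero.) Hence

$$\chi^2(\mathrm{Law}(y\mid x)\,\|\,\mathrm{Law}(y))=\mathrm{Var}\,r(y)\le\mathbb E\,(r(y)-r(0))^2\le4\epsilon^2pd.$$

By Lemma 2.4, under $V^{(j)}$ the state at the midpoint has at most $8\epsilon^2pds$ information about the second half of the interval. Under $V^{(j+1)}$ the two are independent, with the same marginals. The KL divergence between the resulting end states is thus at most $8\epsilon^2pds$.

In both hybrids, the states at the level-$j$ boundaries form a Markov chain. The lengths $d$ add up to $T/2$, so the total divergence is at most $4\epsilon^2spT$. Apply Pinsker's inequality and sum over $j$. □

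### 3.3 Lower bound for drops

In our hard instance, the light flows become concentrated at the change and start to repeat more often. Heavier flows mask these repetitions, as in lower bounds for closeness testing [6]. We use heavy flows at a geometric sequence of rates, which prevents the algorithm from learning to filter them out in advance. The disguise cancels the extra repetitions by removing repetitions from the heaviest flows.

**Theorem 3.5.** *For $1\le s\le N$, every $s$-bit algorithm has error $\Omega\big(N/(s^{3/2}\ell^2)\big)$ on drops.*

*Proof.* Let $T$ be the largest power of two not exceeding $c_0N/(\ell^2\sqrt s)$, for a small constant $c_0>0$. Put $t_0=n_0$ and $\eta=T/N$. Then $T\to\infty$ and $\eta\ell\to0$. We verify the hypotheses of Lemma 3.3.

*The instance.* Choose $L$ with $8A^2\ell\eta\le2^{1-L}<16A^2\ell\eta$, so that $1\le L\le\ell$. Define

$$\Lambda_0=\eta,\qquad \Lambda_k=2^{k-L},\qquad \pi_k=\frac{\eta}{\ell\Lambda_k}\qquad(1\le k\le L),$$

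and let $\pi_0=1-\sum_{k\ge1}\pi_k\ge1-\ell^{-2}$. Each flow independently receives type $k$ with probability $\pi_k$, and its old rate is $\Lambda_k/T$. A flow $i$ of type 0 has old rate $1/N$ and new rate $a_i/N$. All other flows keep their rates. The parameter $\Theta$ lists the types and the multipliers.

The total rate of the flows of nonzero type has mean $L/\ell\le1$ and variance at most $1/T$. By Markov's and Chebyshev's inequalities, Lemma 3.1 applies with probability $1-o(1)$, with $S$ the set of type-0 flows. The instance is then a drop.

*The disguise.* Identify a column with the set $v\subseteq[T]$ of its ones. Let $\mu_k$ be the law of a column with constant rate $\Lambda_k/T$. Since $(1-1/T)^T\ge1/4$,

$$\tfrac14(\Lambda_k/T)^{|v|}\le\mu_k(v)\le(\Lambda_k/T)^{|v|}.\tag{2}$$

Fix a pattern $c$. Let $\nu_c$ be the real law of a type-0 column, averaged over its multiplier. Put $\xi=\pi_0(\nu_c-\mu_0)$ and $\beta=A\eta$. The signed measure $\xi$ has total mass zero. Because $\mathbb Ea_i=1$, it also gives mass zero to each event $\{t\in v\}$. We claim that

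$$|\xi(v)|\le\beta^{\max(|v|,2)}\,T^{-|v|}.\tag{3}$$

Under both $\nu_c$ and $\mu_0$, any $j$ given entries all equal 1 with probability at most $(\beta/T)^j$. This proves (3) for $|v|\ge2$. Next, $-\xi(\{t\})$ is the $\xi$-mass of the event $\{t\in v,\ |v|\ge2\}$, which has probability at most $\beta^2/T$ under both laws. Finally, $\xi(\emptyset)=\sum_v(|v|-1)_+\,\xi(v)$, and $(|v|-1)_+\le\binom{|v|}2$ has mean at most $\beta^2$ under both laws. This proves the claim.

We have $\beta\le\Lambda_k\le1$ for $k\ge1$, and $\beta^2\le\Lambda_k\le1$ for all $k$. So (2) and (3) imply

$$|\xi|\le\frac{4\beta^2}{\Lambda_k^2}\,\mu_k=\frac{4A^2\ell\eta}{\Lambda_k}\,\pi_k\mu_k\le\tfrac12\pi_k\mu_k\qquad(k\ge1),\tag{4}$$

$$\sum_v\frac{\xi(v)^2}{\mu_k(v)}\le4\sum_{j\ge0}\frac{\beta^{2\max(j,2)}}{j!\,\Lambda_k^j}\le\frac{4e\beta^4}{\Lambda_k^2}\qquad(k\ge0).\tag{5}$$

Define $\mathcal I_c$ like $\mathcal R_c$, except that the columns of type $L$ are drawn independently from $\mu_L-\xi/\pi_L$. By (4), this is a probability distribution. The construction treats all rows symmetrically, so (D1) holds.

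*Proof of (D3).* Condition on $\Theta$, on $Z_0$, and on all columns not of type $L$. By (4), each remaining column has density $1\pm\epsilon_0$ with respect to the product law $\mu_L$, where $\epsilon_0=4A^2\ell\eta\le1/10$. The same is true of its restriction to any set of rows. Lemma 3.4 therefore applies with $\epsilon=4\epsilon_0$ and $p=1/T$, with the algorithm ignoring the unread rows. The distance is $O(\eta\ell^2\sqrt s)=O(c_0)$.

*Proof of (D2).* The state $Z_0$ is generated from the types alone, since the multipliers do not affect the old rates. For $0\le k\le L$, define a law on (type, column) pairs by

$$J_k(j,v)=\pi_j\mu_j(v)+\xi(v)\big(\mathbf 1_{j=0}-\mathbf 1_{j=k}\big).$$

It is nonnegative by (4) and because $\pi_0\mu_0+\xi=\pi_0\nu_c$. The flows are i.i.d. from $J_0$ under $\mathcal I_\emptyset$ and from $J_L$ under $\mathcal I_c$. We compare consecutive laws by revealing their common part, much as correlations are shifted in [10].

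Fix $k<L$, and put

$$\bar J=\tfrac12(J_k+J_{k+1}),\qquad\omega(v)=\min\{\bar J(k,v),\bar J(k+1,v)\}.$$

The nonnegativity of $J_k$ and $J_{k+1}$ gives $\omega\ge|\xi|/2$. Moreover, $\bar J(j,\cdot)\ge\pi_j\mu_j/2$ for $j\in\{k,k+1\}$. For $j\ge1$ this follows from (4), and for $j=k=0$ it follows from $\bar J\ge J_0/2$. Since $\pi_k\ge\pi_{k+1}$, and $\mu_{k+1}\ge\mu_k/4$ by (2), we obtain $\omega\ge\pi_{k+1}\mu_k/8$.

Each of $J_k,\bar J,J_{k+1}$ is the sum of a common nonnegative measure and a *special* part. The special part puts $\omega+z\xi/2$ on type $k$ and $\omega-z\xi/2$ on type $k+1$, where $z=-1,0,1$ respectively. Its mass is always $2|\omega|$, where $|\omega|=\sum_v\omega(v)$.

Condition on which flows are special, and on the types and columns of all other flows. This information has the same law in all three cases. Each special flow now has a uniform type in $\{k,k+1\}$ and a column with marginal law $\omega/|\omega|$. For $z=0$, the type and the column are independent, so $Z_0$ is independent of the special columns. For $z=\pm1$, Lemma 2.4 applies with

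$$\rho_k=\frac1{|\omega|}\sum_v\frac{\xi(v)^2}{4\omega(v)}\le\frac{64e\,\beta^4}{(\pi_{k+1}\Lambda_k)^2},$$

by (5). The laws of $(Z_0,V)$ under $J_k$ and $J_{k+1}$ are therefore within $2\sqrt{\rho_ks}$.

For $k\ge1$ we have $\pi_{k+1}\Lambda_k=\eta/(2\ell)$, so $\sqrt{\rho_k}=O(\eta\ell)$. For $k=0$ we have $\pi_1\Lambda_0\ge\eta/(16A^2\ell^2)$, so $\sqrt{\rho_0}=O(\eta\ell^2)$. The distances add up to $O(\eta\ell^2\sqrt s)=O(c_0)$.

For small enough $c_0$, both (D2) and (D3) hold, and Lemma 3.3 gives $\Delta\ge T/(1600s)$. □

### 3.4 Probe based algorithm

From now on, $m$ is a parameter with $\ell^4\le m\le N$. Our algorithms sample flows and then count them, as in [4, 13].

Put $n_1=N\ell^6$. By Bernstein's inequality, w.h.p. every stretch of $n_1$ packets within a phase of distribution $F$ has empirical frequencies satisfying

$$|\hat F_i-F_i|\le\ell^{-2}(F_i+\theta)\quad\text{for all }i.\tag{6}$$

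Define $w(u)=\int_0^1(\theta+ru)^{-1}dr$, so that $u\,w(u)=\phi(u)$ and $w\le1/\theta$. Then (6) implies

$$\phi(\hat F_i)=\phi(F_i)\pm2\ell^{-2},\qquad w(\hat F_i)=(1\pm2\ell^{-2})\,w(F_i).\tag{7}$$

For a rise, we would like to monitor the score $\phi(P_x)$, but we cannot store $P$. Algorithm 1 stores importance samples of this score instead.

**Algorithm 1.** Localizing a rise.

1. Store the first $m\ell^3$ packets as *probes* $y_{rj}$, for $r\le\ell^3$ and $j\le m$.
2. Count the probes over the next $n_1$ packets, obtaining estimates $\hat P_{y_{rj}}$. Let $\hat\Phi$ be the average of all $\phi(\hat P_{y_{rj}})$.
3. Define $f_r(x)=\frac1m\sum_j\mathbf 1[x=y_{rj}]\,w(\hat P_{y_{rj}})$.
4. Read blocks of $\lambda=N\ell^5/m$ packets. Raise an alarm after the first block on which some $f_r$ has average below $\hat\Phi-g/4$, and report that time.

**Theorem 3.6.** *Algorithm 1 uses $O(m\ell^4)$ bits. On a change with $G(P,Q)\ge g$, and hence on every rise, w.h.p. it reports a time in $(\tau,\tau+2\lambda]$.*

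*Proof.* Each probe needs an identifier and two counters, which gives the space bound. Steps 1 and 2 finish before time $n_0$.

Let $\Phi=\sum_iP_i\phi(P_i)=O(\ell)$. Since $m\ge\ell^4$, w.h.p. $\frac1m\sum_j\phi(P_{y_{rj}})=\Phi\pm\ell^{-1/4}$ for every $r$. By (7), $\hat\Phi$ and every $\mathbb E_Pf_r$ equal $\Phi\pm o(1)$.

The variables $Y_r=\frac1m\sum_jQ_{y_{rj}}w(P_{y_{rj}})$ are independent and nonnegative, with mean $\Phi-G(P,Q)\le\Phi-g$. By Markov's inequality, each is below $\Phi-g/2$ with probability $\Omega(1/\ell)$. By (7), w.h.p. some $r$ therefore satisfies

$$\mathbb E_Qf_r\le\Phi-g/2+o(1).\tag{8}$$

W.h.p., each flow $x$ occurs at most $2mP_x+\ell^2$ times among the probes of each $f_r$. Hence $0\le f_r\le O(N\ell^2/m)$. By Bernstein's inequality, w.h.p. the average of $f_r$ on any block within one phase is

$$\mu\pm\ell^{-3/4}(1+\sqrt\mu),\tag{9}$$

where $\mu$ is the mean of $f_r$ in that phase. If either the average or $\mu$ is $O(\ell)$, they differ by $o(1)$.

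So no block before the change raises the alarm. By (8), the alarm comes no later than the end of the first block lying entirely after the change. □

### 3.5 Hash based alarm

For drops, we begin with a coarse alarm. It combines domain compression [1, 7, 8] with a chi-squared test in the style of [2]. These ideas are known, and we include a proof of the form that we need.

**Lemma 3.7.** *There is an $O(m\ell^5)$-bit algorithm that, on a change with $\|P-Q\|_1\ge\ell^{-2}$, w.h.p. raises its first alarm in $(\tau,\tau+D]$, where $D=O(N\ell^6/\sqrt m)$.*

*Proof.* Split $[N]$ into $m$ groups of size at most $2N/m$, and split each group in two using 4-wise independent signs $\chi_i$. Let $p,q$ be the laws that $P,Q$ induce on the $M=2m$ cells.

Let $Y$ be the sum over groups of $|\sum_i\chi_i(P_i-Q_i)|$, so that $\|p-q\|_1\ge Y$. Let $S$ be the sum over groups of the Euclidean norm of $P-Q$ on the group. Then

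$$S\ge\ell^{-2}\sqrt{m/(2N)},\qquad\mathbb EY\ge S/\sqrt3,\qquad\mathbb EY^2\le S^2.$$

By the Paley–Zygmund inequality, with probability at least $1/12$ we have $\|p-q\|_1\ge\epsilon:=\ell^{-2}\sqrt{m/N}/5$. We run $\ell^2$ independent compressions in parallel, so w.h.p. one of them has this property.

For each compression, use the first $n_1$ packets to compute weights $u_c=\hat p_c+1/M$ on the cells. They add up to 2, and (6) gives $p_c\le2u_c$. Map a packet in cell $c$ to the vector $e_c/\sqrt{u_c}\in\mathbb R^M$.

Let $d=C\sqrt M/\epsilon^2$ for a large constant $C$. Let $U$ be the average vector over $d$ current packets minus the average over $d$ reference packets from the start of the stream. Let $U'$ be defined in the same way from disjoint packets. The packets used for the weights are not reused.

After the change, $z=\mathbb EU$ satisfies $\|z\|^2=\sum_c(q_c-p_c)^2/u_c\ge\|p-q\|_1^2/2$. Before the change, the same formulas hold with $q=p$ and $z=0$. The covariance $\Sigma$ of $U$ is at most $\mathrm{diag}((p_c+q_c)/u_c)/d$ in the semidefinite order. Hence

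$$\|\Sigma\|_F\le\frac{\sqrt M\,(4+\|z\|)}d=\frac{\epsilon^2(4+\|z\|)}C.$$

This is at most $4\epsilon^2/C$ when $z=0$, and at most $10\|z\|^2/C$ when $\|z\|^2\ge\epsilon^2/2$. The statistic $\langle U,U'\rangle$ has mean $\|z\|^2$ and variance $\|\Sigma\|_F^2+2z^\top\Sigma z$. By Chebyshev's inequality, the test $\langle U,U'\rangle>\epsilon^2/4$ errs with probability at most $1/4$ in either case.

On each block of $2d\ell^2$ packets, take the majority of $\ell^2$ independent tests, and raise the alarm if any compression asks for it. The reference counts are collected once, before time $n_0$, and are reused for all blocks. A union bound gives the claim with $D=4d\ell^2$. The algorithm keeps $O(M\ell^4)$ counters. □

### 3.6 Improved algorithm for drops

The alarm arrives up to $D$ packets late. Algorithm 2 keeps a thin record of that period and interprets it once the new distribution can be measured.

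**Algorithm 2.** Localizing a drop.

1. Let $\sigma=\lceil D/m\rceil$ and $R=\ell^4$. *Mark* every $\sigma$-th packet, and call $R$ consecutive marked packets a *run*.
2. Keep the last $m+2R$ marked packets in a buffer, and run the alarm of Lemma 3.7.
3. After the alarm, collect $R$ more marked packets and freeze the buffer.
4. Count the buffered flows over the next $n_1$ packets, obtaining estimates $\hat Q_x$.
5. Score each buffered run by its average of $\phi(\hat Q_x)$. Call a run *low* if it scores more than $g/2$ below the last run.
6. Report the starting time of the last low run.

**Theorem 3.8.** *Algorithm 2 uses $O(m\ell^5)$ bits. On a change with $G(Q,P)\ge g$, and hence on every drop, w.h.p. its report is within $O(\ell^4+N\ell^{10}/m^{3/2})$ of $\tau$.*

*Proof.* The alarm dominates the space. Since $g\le G(Q,P)\le O(\ell)\|P-Q\|_1$, Lemma 3.7 applies. At most $m$ marked packets arrive between $\tau$ and the alarm. The frozen buffer therefore contains the last run lying entirely before the change, and its final run lies entirely after the change. All steps finish by time $\tau+n_0$.

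Let $\Psi=\sum_iQ_i\phi(Q_i)$. Apply Bernstein's inequality to the values $\phi(Q_x)$ on every run of the stream that lies within one phase. Together with (7), this shows that w.h.p. the buffered runs after the change score $\Psi\pm o(1)$, and those before it score $\Psi-G(Q,P)\pm o(1)$. The union bound covers all runs, so the randomness of the alarm time does not matter.

Thus the last run before the change is low, and no run entirely after it is low. The reported time lies in $(\tau-R\sigma,\tau]$. □

### 3.7 Extending to a wider class of changes

An attacker may try to leave the entropy unchanged. The next result shows that the upper bound for rises still holds, as long as the distribution itself changes substantially.

**Corollary 3.9.** *For $\ell^{10}\le s\le N$, there is an $s$-bit algorithm with error $\tilde O(N/s)$ on all changes in which $P$ and $Q$ are at distance at least $\gamma$.*

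*Proof.* Run both algorithms with $m=\Theta(s/\ell^5)$. Lemma 3.7 applies, so the first and last buffered runs of Algorithm 2 lie on opposite sides of the change. The difference of their scores estimates $G(Q,P)$ to within $o(1)$.

If the estimate is at least $2g$, then $G(Q,P)\ge g$, and we use the report of Algorithm 2. Otherwise, Lemma 2.3 gives $G(P,Q)\ge4\gamma^2/3-3g\ge g$, and we use the report of Algorithm 1. □

## 4 CASE STUDY: A COMPLETE ATTACK

While a flood continues, Theorem 3.2 limits how well its beginning can be dated. We now show that both ends can be dated much more accurately once the original traffic has returned.

**Theorem 4.1.** *For $1\le s\le N$, every $s$-bit algorithm has error $\Omega\big(N/(s^2\ell^2)\big)$ on episodes. This holds for each of the two change points separately.*

*Proof.* Use rates $a_i/N$ in the outer phases and $1/N$ in the middle phase, with $\Theta=(a_i)$. By Lemma 3.1, this is an episode with probability $1-o(1)$. For the first change point, take $t_0=n_0$ and $\tau_2=3n_0$. For the second, take $\tau_1=n_0$ and $t_0=2n_0$.

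Let $c_0>0$ be a small constant. If $c_0N/(s\ell^2)<2$, the claim is trivial. Otherwise, let $T$ be the largest power of two not exceeding this quantity, and put $\eta=T/N$.

Under $\mathcal I_c$, given $\Theta$, the columns are independent of each other and of $Z_0$. Each column contains *at most one* 1, and every entry has the same mean as under $\mathcal R_c$. This is possible because $A\eta\le1/2$. Property (D1) is immediate.

For (D3), condition on $(\Theta,Z_0)$. For disjoint parts $x,y$ of a column, $0\le\Pr[x,y]\le2\Pr[x]\Pr[y]$. Lemma 3.4, with $\epsilon=1$ and $p=A/N$, bounds the distance by $\ell\sqrt{2sA\eta}=O(\sqrt{c_0})$.

For (D2), average a column over its multiplier. It then equals each $\{t\}$ with probability $1/N$ and is empty otherwise, whatever the pattern. Given the multiplier, its density $r$ with respect to this law lies in $[0,A]$. The chi-squared divergence is thus at most $\mathbb E(r(v)-r(\emptyset))^2\le A^2\eta$. By Lemma 2.4, the law of $(Z_0,V)$ is within $A\sqrt{\eta s}$ of a product law that does not depend on $c$.

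For small enough $c_0$ we have a disguise, and Lemma 3.3 applies. □

**Theorem 4.2.** *There is an $O(m\ell^4)$-bit algorithm that, on every episode, w.h.p. reports both change points to within $O(\ell^4+N\ell^9/m^2)$.*

*Proof.* Run Algorithm 1, whose alarm falls in $(\tau_1,\tau_1+2\lambda]$. On the next block, select the function $f_r$ with the smallest average. By (8) and (9), it satisfies $\mathbb E_Qf_r\le\Phi-g/2+o(1)$, while $\mathbb E_Pf_r=\Phi\pm o(1)$. Raise a second alarm after the first later block on which its average exceeds $\hat\Phi-g/4$. By (9), this alarm falls in $(\tau_2,\tau_2+2\lambda]$.

Keep one buffer for each alarm as in Algorithm 2, but with $D=2\lambda$. After the second buffer is frozen, count the flows of both buffers over the next $n_1$ packets. These packets are drawn from $P$.

Score each run by its average of $\phi(\hat P_x)$, and call it low if the score is below $\hat\Phi-g/2$. As in Theorem 3.8, runs within an outer phase score $\Phi\pm o(1)$, and runs within the middle phase score at most $\Phi-g+o(1)$. Each buffer contains the full runs immediately before and after its change point.

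Hence the first low run of the first buffer starts within $R\sigma$ of $\tau_1$, and the last low run of the second buffer starts within $R\sigma$ of $\tau_2$. Here $R\sigma=\ell^4\lceil2\lambda/m\rceil$, as required. □

## 5 DISCUSSION

The trade-off between memory and accuracy observed in [12] is unavoidable in the worst case, and its exponent depends on when the low-entropy distribution can be observed. The exponent is 1 if that distribution is seen only before the change, $3/2$ if it is seen only after the change, and 2 if it is seen at both times. For a monitor, this suggests keeping a sparse sample of the packets around each alarm, because later traffic can make that sample informative.

Our results are asymptotic. We have not optimized the logarithmic factors or evaluated the algorithms on traces. The upper bounds rely on independent packets and long stationary phases, and Theorem 4.2 assumes that the same background distribution returns. The lower bounds apply to any traffic model that includes ours. The optimal trade-offs for weak attacks, where $\gamma\to0$, and for drifting background traffic remain open.

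## A STANDARD INEQUALITIES USED IN THE PROOFS

**Divergences.** For laws $\mu,\nu$ on a finite set, $\frac12\|\nu-\mu\|_1^2\le\mathrm{KL}(\nu\|\mu)\le\chi^2(\nu\|\mu)$. The first inequality is Pinsker's.

**Continuity of entropy.** If two laws on $k$ symbols satisfy $\|\nu-\mu\|_1=\delta\le1/2$, then $|H(\nu)-H(\mu)|\le\delta\ln(k/\delta)$.

**Bernstein's inequality.** The average of $k$ i.i.d. variables in $[0,M]$ with mean $\mu$ deviates from $\mu$ by more than $t$ with probability at most $2\exp\big(-kt^2/(2M(\mu+t))\big)$.

**Fourth moment bound.** For 4-wise independent uniform signs $\chi_i$ and a real vector $d$, we have $\mathbb E|\sum_i\chi_id_i|\ge\|d\|_2/\sqrt3$.

**Paley–Zygmund inequality.** If $Y\ge0$ and $0<\mathbb EY^2<\infty$, then $\Pr[Y\ge\mathbb EY/2]\ge(\mathbb EY)^2/(4\,\mathbb EY^2)$.
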